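# Diversified Recommendations from a Single Multiplicative Update

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recommender repeatedly shows $k$ of $n$ items to an Agent whose choice probabilities depend, in an unknown way, on their past choices. Agarwal and Brown proved that, for dispersed and locally learnable preferences, the Recommender can obtain $\tilde O(T^{3/4})$ regret against the diversified, everywhere-realizable item distributions, while keeping consumption within $O(T^{-1/4})$ of an entropy constraint.

We give a short proof of this guarantee using a different algorithm. Local learnability serves only to produce a finite list of candidate plans, and the algorithm is one multiplicative update on that list. A single inequality yields both the regret bound and the diversity bound. The argument improves the regret to $\tilde O(\sqrt T)$, which is optimal in $T$ up to logarithms. Like the original theorem, ours makes no claim about running time, and our list is exponentially long in $n$.

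## 1 Introduction

Imagine deciding, day after day, which few items to put in front of a visitor whose tastes are shaped by whatever they picked before. You are paid for the item they pick, at prices that change arbitrarily, and you also want their overall consumption to stay varied. You control only the menu, and you do not know how they will respond to it.

Agarwal and Brown [1] formalized this as a bandit problem and showed that both goals can be met. Their proof steers the Agent's memory to prescribed points, measures preferences there, and reconstructs the preference model. It then runs a new bandit optimization algorithm that tolerates shrinking decision sets and perturbed actions.

None of these steps is needed for the guarantee. If a model can be recovered from a few approximate answers, then there are few essentially different models, because there are few possible answers. The Recommender can list them, attach a diversified target to each, and let the Agent's choices and the rewards decide which entries to trust.

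### 1.1 Our Results

The main theorem of [1] concerns $\lambda$-dispersed models, with $\lambda\ge k^2/n$, from a class that is locally learnable with $S$ queries. For $G$-Lipschitz linear rewards and an accuracy $\epsilon$ of order $rT^{-1/4}$, where $r=O(k^2/n)$, it gives an algorithm with two properties:

- Its expected regret against $H_c\cap\mathtt{EIRD}(M)$ is $\tilde O(t_0+nGT^{3/4}+\epsilon GT)=\tilde O(T^{3/4})$, where $t_0=\tilde\Theta(1/\epsilon^3)$ is the length of its learning stage.
- The entropy constraint $H_c$ is $O(\epsilon)$-satisfied with probability $1-O(T^{-1/4})$.

Theorem 1 below gives both conclusions, with regret $\tilde O(\sqrt T)$ and failure probability $O(1/T)$. It needs only $\lambda\ge k/n$. It also dispenses with Lipschitz continuity of the preferences, which the proof in [1] uses.

### 1.2 Summary of Contributions

1. We replace the learning stage by a counting argument (Lemma 4). The Agent is never queried, and we never analyze how their memory moves.
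2. We replace the optimization stage by one update rule, with no projections and no forced exploration. Its analysis is a one-step expectation (Lemma 2) and an application of Cauchy–Schwarz (Lemma 3).
3. We determine the optimal exponent of $T$ in the regret, a question raised in [1].

Beyond elementary inequalities, the only result we use without proof is the Azuma–Hoeffding inequality.

### 1.3 Related Work

The simplest earlier route to the $T^{3/4}$ bound that we know of is the sequel by Agarwal and Brown [2]. It assumes Lipschitz preferences in place of local learnability, and its regret theorem has no entropy constraint. It avoids steering the memory. However, it still uses a burn-in period, repeated estimation stages with drift bounds, a characterization of the realizable distributions, and a custom bandit algorithm for contracting sets and perturbed actions. Our proof has none of these components. In exchange, their algorithm is computationally efficient and covers Lipschitz classes that are not locally learnable.

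Our update combines EXP4 [4] with optimistic posterior sampling [5, 6], which Zhang and Luo [7] have applied to a related menu problem. Appendix A attributes the individual ingredients.

### 1.4 Organization

Section 2 sets up the problem. Section 3 gives the algorithm for a finite list of plans. Section 4 constructs the list and states the main theorem. The body explains the ideas, and Appendices B and C contain the complete proofs.

## 2 Model and Preliminaries

Let $2\le k\le n$ and $T\ge2$. We write $\Delta(n)$ for the set of distributions on $[n]$ and $d_{TV}$ for total variation distance. A *menu* is a $k$-element subset of $[n]$.

**Definition 1 (Preference Models).** A preference model is a map $M:\Delta(n)\to(0,1]^n$. At memory vector $v$, it chooses item $i$ from a menu $K\ni i$ with probability
$$p_M(i\mid K,v)=\frac{M(v)_i}{\sum_{j\in K}M(v)_j}.$$
Items outside $K$ have probability zero. Its normalized scores are $\bar M(v)=M(v)/\sum_jM(v)_j$.

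**Definition 2 (Diversity Constraints).** For $c\le\log n$, let $H_c$ be the convex set of distributions with entropy at least $c$. A distribution *$\epsilon$-satisfies* $H_c$ if it is within total variation distance $\epsilon$ of $H_c$.

### 2.1 Interaction with the Agent

An instance fixes an unknown model $M$ from a known class $\mathcal M$, and an arbitrary unknown sequence of rewards $\rho_1,\dots,\rho_T\in[0,1]^n$. Let $v_t$ be the empirical distribution of the first $t$ chosen items. In round $t$:

- The Recommender shows a menu $K_t$.
- The Agent picks $i_t\sim p_M(\cdot\mid K_t,v_{t-1})$. In round 1 the pick is uniform on $K_1$.
- The Recommender sees $i_t$ and earns $\rho_t(i_t)$.

We write $\ell_t=\mathbf 1-\rho_t$ for the losses. General $G$-Lipschitz linear rewards reduce to this case by an affine rescaling, which multiplies regret by at most $2G$.

### 2.2 Realizable Item Distributions

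**Definition 3 (Realizability).** The set $\mathtt{IRD}(v,M)$ consists of the item distributions $\sum_Kz(K)\,p_M(\cdot\mid K,v)$, where $z$ ranges over distributions on menus. The everywhere-realizable set is $\mathtt{EIRD}(M)=\bigcap_{v\in\Delta(n)}\mathtt{IRD}(v,M)$.

Regret is the random variable
$$\mathrm{Regret}(T)=\max_{x\in H_c\cap\mathtt{EIRD}(M)}\ \sum_{t=1}^T\big(\langle\rho_t,x\rangle-\rho_t(i_t)\big).$$

### 2.3 Assumptions on Preference Models

**Definition 4 (Dispersion).** A model is $\lambda$-dispersed if all of its scores lie in $[\lambda,1]$.

We discard any members of $\mathcal M$ that are not $\lambda$-dispersed. The following known fact [2] shows that the compact benchmark set is nonempty. We include its short proof.

**Lemma 1.** *If $M$ is $\lambda$-dispersed and $\lambda\ge k/n$, then $\mathtt{EIRD}(M)$ contains the uniform distribution.*

**Definition 5 (Local Learnability).** The class $\mathcal M$ is $S$-locally learnable if, for each accuracy $\zeta>0$, there are a tolerance $\beta\in(0,1]$ and a learner with the following property. For every $M\in\mathcal M$, the learner queries $S$ points in a prescribed small ball. Given answers within $\beta$ of $\bar M$ in each coordinate, it returns a function $\hat M$ with
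$$\sup_{v\in\Delta(n)}\|\hat M(v)-\bar M(v)\|_\infty\le\zeta.$$
A randomized learner need only succeed with probability at least $1/2$.

The $T^{3/4}$ rate in Section 4 of [1] takes $S$ independent of $\zeta$ and $\beta=\Theta(\zeta)$. For our $\tilde O$ bounds, it is enough that $S$ and $\log(1/\beta)$ are polylogarithmic in $1/\zeta$.

## 3 Multiplicative Weights over a Finite List of Plans

A *plan* is a pair $(M',x)$ with $M'\in\mathcal M$ and $x\in H_c\cap\mathtt{EIRD}(M')$. It is a guess about the Agent, together with a diversified target that can be realized in every round if the guess is right. The algorithm follows a random plan. It then reweights every plan according to how well it predicted the Agent and how much loss its target appears to incur.

> **Algorithm 1.**
>
> Input: plans $(M_a,x_a)$ for $a\in[N]$, and a rate $\eta>0$.
>
> Show any menu in round 1, and set $w_2(a)=1/N$. For $t=2,\dots,T$:
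>
> 1. Write $p_a(i\mid K)=p_{M_a}(i\mid K,v_{t-1})$. For each $a$, choose a menu distribution $z_a$ with $\sum_Kz_a(K)\,p_a(\cdot\mid K)=x_a$.
> 2. Show $K_t\sim z=\sum_aw_t(a)z_a$, and observe $i_t$ and $\ell_t(i_t)$.
> 3. For each $a$, let $q_a=\sum_Kz(K)\,p_a(\cdot\mid K)$ and $\hat\ell_a=\ell_t(i_t)\,x_a(i_t)/q_a(i_t)$. Define the distribution $w_{t+1}$ by
> $$w_{t+1}(a)\ \propto\ w_t(a)\,\frac{\sqrt{p_a(i_t\mid K_t)}}{1+\eta\hat\ell_a}.$$

Step 1 is possible by the definition of a plan. Dispersion ensures that $q_a(i_t)>0$ and that all weights stay positive.

For the rest of this section, suppose that the Agent's model is exactly $M_*$ for some listed plan $*$. Put $\kappa=n/\lambda^2$. In round $t\ge2$, the *intended* item distribution is
$$y_t=\sum_aw_t(a)x_a\in H_c,$$
and the *actual* conditional distribution of $i_t$ is $\mu_t=q_*$. We measure the plans' prediction error by
$$h_t^2=\sum_aw_t(a)\ \mathbb E_{K\sim z}\Big\|\sqrt{p_a(\cdot\mid K)}-\sqrt{p_*(\cdot\mid K)}\Big\|_2^2 .$$

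**Lemma 2 (Potential Bound).** *With probability at least $1-2/T$,*
$$\sum_{t=2}^T\Big(\eta\langle\ell_t,y_t-x_*\rangle+\tfrac14h_t^2\Big)\le\log(NT^2)+2\kappa\eta^2T.$$

The reason is that plan $*$ tends to gain weight whenever the other plans lose more or predict worse, and its weight cannot exceed 1.

**Lemma 3 (Intended versus Actual Distributions).** *In every round $t\ge2$, we have $d_{TV}(y_t,\mu_t)\le2\kappa h_t$.*

A plan can be wrong about a menu only by being wrong about the score ratio of some pair of items in it. That mistake shows up in every menu containing the pair. There are only $n^2$ pairs, so the number of menus does not enter the bound.

## 4 Recommendations for Locally Learnable Agents

### 4.1 From Local Learnability to a Finite List

Fix $\zeta=\lambda/(4nT)$, and let $S$ and $\beta$ be the learner's parameters at this accuracy.

**Lemma 4 (A Finite List Suffices).** *There is a list of $N\le2(1+1/\beta)^{nS}(1+1/\zeta)^n$ plans such that every plan $(M,x)$ has a listed plan $*$ satisfying*
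$$d_{TV}(x,x_*)\le1/T\qquad\text{and}\qquad p_M(i\mid K,v)\le e^{1/T}p_{M_*}(i\mid K,v)\quad\text{for all }i,K,v.$$

The proof counts the rounded answers that the learner could receive. By the second inequality, any event in a $T$-round interaction is at most $e$ times as likely under $M$ as under $M_*$. We may therefore analyze the algorithm as if the Agent's model were on the list.

### 4.2 The Main Theorem

**Theorem 1 (Regret and Diversity for Algorithm 1).** *Let $\mathcal M$ be an $S$-locally learnable class of $\lambda$-dispersed models with $\lambda\ge k/n$, and let $\epsilon\in(0,1]$. Run Algorithm 1 on the list from Lemma 4 with $\eta=\epsilon^2/\kappa^2$. Put*
$$\Lambda=\log(nNT^2),\qquad t_*=\frac{\kappa^2\Lambda}{\epsilon^2}=\tilde O\Big(\frac{n^3S}{\lambda^4\epsilon^2}\Big).$$
*For every $M\in\mathcal M$ and every reward sequence, with probability at least $1-9/T$:*

1. *$\mathrm{Regret}(T)\le2t_*+7\epsilon^2T$.*
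2. *If $T\ge t_*$, then $H_c$ is $9\epsilon$-satisfied by $v_T$.*

Since regret never exceeds $T$, its expectation is at most $2t_*+7\epsilon^2T+9$.

Taking $\epsilon=rT^{-1/4}$ gives $t_*=\tilde O(\sqrt T)$, regret $\tilde O(\sqrt T)$, and diversity error $9rT^{-1/4}$. This proves the guarantee of [1]. The condition $T\ge t_*$ takes the place of their requirement that the learning stage fit within the horizon.

Up to logarithms, nothing is lost in the other parameters. The settings in the appendix of [1] give $t_0=\Omega\big(Sn^5/(k^4\lambda^2\epsilon^2)\big)$. Under their hypothesis $\lambda\ge k^2/n$, this implies $t_*=\tilde O(t_0)$. Our remaining term $\epsilon^2T$ is at most their term $\epsilon T$.

The exponent $1/2$ cannot be improved. Take $k<n$, $c=0$, and all scores equal to 1. Give item 1 independent fair $\{0,1\}$ rewards, and give every other item reward $1/2$. Every algorithm earns $T/2$ in expectation. The benchmark may put mass $1/k$ or $0$ on item 1 in hindsight, so it earns $T/2+\Omega(\sqrt T/k)$ in expectation.

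## 5 Conclusion and Future Work

For this theorem, local learnability matters only as a bound on the number of distinguishable models. Once they are listed, one multiplicative update controls both reward and diversity. The price is computation: Algorithm 1 maintains a number of weights exponential in $nS$, whereas the algorithms of [1, 2] avoid such an enumeration. We leave open whether the $\sqrt T$ rate can be attained in polynomial time.

## Appendix A Further Related Work

### A.1 Adaptive Recommendations

The model and benchmark come from [1]. Lemma 1 is a special case of the menu-time construction in [2]. Brown, Papadimitriou, and Roughgarden [3] obtain $\sqrt T$ regret for a discounted-memory version of the problem, using an algorithm that knows the dynamics and observes entire loss functions.

### A.2 Posterior Sampling and Exponential Weights

Our estimate $\hat\ell_a$ is that of EXP4 [4], except that each plan computes the importance weight under its own model. Weighting by the square root of the likelihood to control Hellinger error goes back at least to [8], and appears as tempered aggregation in [9]. The factor $1+\eta\hat\ell_a$ is the logarithmic smoothing of [10].

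Adding a reward term to a likelihood, and then decoupling by Cauchy–Schwarz as in Lemma 3, is the method of [5, 6]. Zhang and Luo [7] use it for multinomial logit menus with a no-purchase option, where rewards are revealed before the menu is chosen. Learning over model–policy pairs under adversarial rewards is studied in general in [11].

What we add is the reduction from local learnability to a finite list, and a direct analysis in which the same inequality handles unseen adversarial rewards and the diversity constraint.

## Appendix B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 1

Fix $v$ and let $s=M(v)$. The numbers $m_i=ks_i^{-1}/\sum_js_j^{-1}$ sum to $k$, and each is at most $k/(\lambda n)\le1$.

The vertices of $\{m\in[0,1]^n:\sum_im_i=k\}$ are indicators of menus, since any other point has two fractional coordinates that can be perturbed in opposite directions. Hence $m=\sum_K\alpha_K\mathbf 1_K$ with $\alpha_K\ge0$.

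Show $K$ with probability proportional to $\alpha_K\sum_{j\in K}s_j$. Item $i$ is then chosen with probability proportional to $\sum_{K\ni i}\alpha_Ks_i=m_is_i$, which does not depend on $i$. ∎

### B.2 Proof of Lemma 2

Fix a round $t$ and condition on the past. Let $\mathbb E_a$ denote expectation over $K_t\sim z$ and $i_t\sim p_a(\cdot\mid K_t)$. Thus $\mathbb E_*$ is the true conditional expectation.

*Loss estimates.* Let $m_i=\Pr_{K\sim z}[i\in K]$. If $m_i=0$, then $x_a(i)=0$ for all $a$, and we omit such items from sums. For $i\in K$, dispersion gives $\lambda/k\le p_a(i\mid K)\le1/(k\lambda)$. Hence $q_a(i)\ge m_i\lambda/k$ and $y_t(i)\le m_i/(k\lambda)$. It follows that
$$\mathbb E_a\hat\ell_a=\langle\ell_t,x_a\rangle,\qquad \sum_aw_t(a)\,\mathbb E_a\hat\ell_a^2\le\sum_{a,i}\frac{w_t(a)x_a(i)}{q_a(i)}\le\sum_i\frac{y_t(i)}{m_i\lambda/k}\le\kappa. \tag{1}$$

*One step.* Let $R,u\ge0$ and $b=u/(1+u)$. We have $(R-1)Rb\le\frac14(R-1)^2+R^2b^2$ and $b-b^2=u/(1+u)^2\ge u-2u^2$. Therefore
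$$\frac R{1+u}=R-R^2b+(R-1)Rb\ \le\ R+\tfrac14(R-1)^2-R^2(u-2u^2). \tag{2}$$

Define
$$R_a=\sqrt{\frac{p_a(i_t\mid K_t)}{p_*(i_t\mid K_t)}},\qquad Z_t=\sum_a\frac{w_t(a)R_a}{1+\eta\hat\ell_a},\qquad Y_t=1+\eta\hat\ell_* .$$
For any function $f$ of $(K_t,i_t)$, we have $\mathbb E_*[R_a^2f]=\mathbb E_af$. In particular $\mathbb E_*R_a^2=1$, so $\mathbb E_*R_a=1-\frac12\mathbb E_*(R_a-1)^2$. Also $\sum_aw_t(a)\,\mathbb E_*(R_a-1)^2=h_t^2$. Applying (2) with $u=\eta\hat\ell_a$, and then (1), gives
$$\mathbb E_*Z_t\le1-\tfrac14h_t^2-\eta\langle\ell_t,y_t\rangle+2\kappa\eta^2,\qquad \mathbb E_*Y_t=1+\eta\langle\ell_t,x_*\rangle. \tag{3}$$

*All steps.* The update says that $w_{t+1}(*)=w_t(*)/(Z_tY_t)$. Since $w_2(*)=1/N$ and $w_{T+1}(*)\le1$, we get $\prod_tZ_tY_t\ge1/N$.

The products $\prod_t(Z_t/\mathbb E_*Z_t)$ and $\prod_t(Y_t/\mathbb E_*Y_t)$ have mean 1, because each factor has conditional mean 1. By Markov's inequality, both are at most $T$ with probability at least $1-2/T$. On that event,
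$$\frac1{NT^2}\le\prod_{t=2}^T(\mathbb E_*Z_t)(\mathbb E_*Y_t).$$
Take logarithms, and use (3) and $\log x\le x-1$. ∎

### B.3 Proof of Lemma 3

Any two distributions $f,g$ satisfy
$$2d_{TV}(f,g)\le\sum_{i,j}|f_ig_j-g_if_j|\le4d_{TV}(f,g).$$
For the left inequality, move the sum over $j$ inside the absolute value. For the right one, write $f_ig_j-g_if_j=(f_i-g_i)g_j+g_i(g_j-f_j)$.

Fix a round, and write $w=w_t$ and $s_a=M_a(v_{t-1})$. Put
$$d_a(K)=d_{TV}\big(p_a(\cdot\mid K),p_*(\cdot\mid K)\big),\qquad D_a(i,j)=\frac{|s_a(i)s_*(j)-s_*(i)s_a(j)|}{k^2}.$$
The total score of any menu lies in $[k\lambda,k]$, so the inequalities above give
$$2\lambda^2d_a(K)\le\sum_{i,j\in K}D_a(i,j)\le4d_a(K). \tag{4}$$

Let $\pi_a(i,j)=\Pr_{K\sim z_a}[i,j\in K]$. Then $\pi=\sum_aw(a)\pi_a$ is the same probability under $z$. Since
$$y_t-\mu_t=\sum_aw(a)\,\mathbb E_{K\sim z_a}\big[p_a(\cdot\mid K)-p_*(\cdot\mid K)\big],$$
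we obtain
$$
\begin{aligned}
2\lambda^2d_{TV}(y_t,\mu_t)
&\le\sum_{i,j}\sum_aw(a)\,\pi_a(i,j)\,D_a(i,j)\\
&\le\sum_{i,j}\Big(\pi(i,j)\sum_aw(a)D_a(i,j)^2\Big)^{1/2}\\
&\le n\Big(\sum_aw(a)\,\mathbb E_{K\sim z}\sum_{i,j\in K}D_a(i,j)^2\Big)^{1/2}\\
&\le4n\Big(\sum_aw(a)\,\mathbb E_{K\sim z}\,d_a(K)^2\Big)^{1/2}\ \le\ 4nh_t .
\end{aligned}
$$
The first line uses the left side of (4). The second is Cauchy–Schwarz over $a$, with $\pi_a^2\le\pi_a$. The third is Cauchy–Schwarz over the $n^2$ pairs. The last line uses the right side of (4), followed by
$$d_{TV}(f,g)=\tfrac12\sum_i\big|\sqrt{f_i}-\sqrt{g_i}\big|\big(\sqrt{f_i}+\sqrt{g_i}\big)\le\big\|\sqrt f-\sqrt g\big\|_2 .$$
Dividing by $2\lambda^2$ proves the lemma. ∎

## Appendix C Proofs for Section 4

### C.1 Proof of Lemma 4

Call two plans $(M,x)$ and $(M',x')$ *close* if $\sup_v\|\bar M(v)-\bar M'(v)\|_\infty\le2\zeta$ and $\|x-x'\|_\infty\le\zeta$. Let $F$ be a finite family of plans, no two of which are close.

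Run the learner on the model of each plan in $F$, answering queries by rounding the normalized scores down to multiples of $\beta$. By averaging, we can fix its random choices so that it succeeds on at least half of $F$. Label each such plan by the answers given and by its target rounded down to multiples of $\zeta$.

Two plans with the same label produce the same hypothesis $\hat M$, and so they would be close. The labels are therefore distinct, which gives
$$|F|/2\le(1+1/\beta)^{nS}(1+1/\zeta)^n.$$

Take as the list a family $F$ of maximum size. Every plan $(M,x)$ is close to some member $*$, so $d_{TV}(x,x_*)\le n\zeta/2\le1/T$. Normalized scores are at least $\lambda/n$. Hence those of $M$ and $M_*$ agree within a factor $1+2\zeta n/\lambda\le e^{1/(2T)}$. Applying this to the numerator and denominator of a choice probability gives the factor $e^{1/T}$. ∎

### C.2 Proof of Theorem 1

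*Reduction to a listed model.* Fix $M$ and the rewards. Let $x$ be a best point of $H_c\cap\mathtt{EIRD}(M)$, which exists by Lemma 1. Let $*$ be the listed plan that Lemma 4 assigns to $(M,x)$.

With regret measured against this fixed $x$, both conclusions are properties of the transcript $(K_1,i_1,\dots,K_T,i_T)$. The probability of a transcript is a product of menu probabilities and choice probabilities. Each menu probability is determined by the preceding part of the transcript, whatever the Agent's model. By Lemma 4, each transcript is thus at most $e$ times as likely under $M$ as under $M_*$. Since $3e<9$, it suffices to prove both conclusions with probability $1-3/T$ when the Agent follows $M_*$. We assume this from now on. All sums over $t$ run from 2 to $T$.

*The key inequality.* Put $d_t=d_{TV}(y_t,\mu_t)$. Divide the bound of Lemma 2 by $\eta=\epsilon^2/\kappa^2$, and apply Lemma 3 and $\kappa\ge1$. With probability at least $1-2/T$,
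$$\sum_t\langle\ell_t,y_t-x_*\rangle+\frac1{16\epsilon^2}\sum_td_t^2\ \le\ t_*+2\epsilon^2T. \tag{5}$$

*Sampling noise.* The Azuma–Hoeffding inequality [12] states that a sum of at most $T$ adapted $[0,1]$-valued variables differs from the sum of their conditional means by more than $\sigma$ with probability at most $2e^{-2\sigma^2/T}$. Apply it with $\sigma=\sqrt{\Lambda T}$ to the losses $\ell_t(i_t)$ and to each of the $n$ indicator sequences $\mathbf 1[i_t=i]$. The total failure probability is at most $2(n+1)e^{-2\Lambda}\le1/T$.

Assume that (5) and these $n+1$ bounds hold. Since $\kappa\ge n\ge2$, we also have
$$t_*\ge4,\qquad 2\le n\sigma\le\epsilon\sqrt{t_*T}\le\tfrac12(t_*+\epsilon^2T). \tag{6}$$

*Regret.* Round 1 costs at most 1, and replacing $x$ by $x_*$ costs at most 1 in total. Moreover,
$$\langle\ell_t,\mu_t-y_t\rangle\le d_t\le\frac{d_t^2}{16\epsilon^2}+4\epsilon^2.$$
By (5) and (6), the regret against $x$ is at most
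$$2+\sigma+\sum_t\langle\ell_t,\mu_t-x_*\rangle\ \le\ 2+\sigma+t_*+6\epsilon^2T\ \le\ 2t_*+7\epsilon^2T.$$

*Diversity.* Suppose $T\ge t_*$. The first sum in (5) is at least $-T$, and the right side is at most $3T$. Hence $\sum_td_t^2\le64\epsilon^2T$, and Cauchy–Schwarz gives $\sum_td_t\le8\epsilon T$.

The average $\bar y=(x_*+\sum_ty_t)/T$ lies in $H_c$ by convexity. By (6), $n\sigma\le\epsilon T$, and so
$$T\,d_{TV}(v_T,\bar y)\ \le\ 1+\tfrac12n\sigma+\sum_td_t\ \le\ n\sigma+8\epsilon T\ \le\ 9\epsilon T.$$
Thus $v_T$ is within total variation distance $9\epsilon$ of $H_c$. ∎
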